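# From Precise to Joint Privacy: Exact Partial-Encryption Trade-Offs for Kinematic and Nonresonant Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes a linear Gaussian plant, applies a memoryless and possibly time-varying linear transformation to each measurement, and encrypts $r$ of the resulting scalars. For two classes of plants, this paper determines the least $r$ that keeps a confidential vector $\Phi x(k)$ weakly secret, with matching constructions and converses. For integrator chains with position sensors, the answer is a closed-form rank formula. In particular, the $(j-1)$th derivatives of the positions of $g$ equal chains cost $\lceil g/j\rceil$ scalars per step, whereas a fixed transformation needs $g$. Deeper information is therefore cheaper to protect. For homogeneous confidential vectors, such as lists of state coordinates, the optimal growth exponent of every eigenvalue of the eavesdropper's error covariance is also found for every budget. The second class consists of plants whose eigenvalues outside the unit circle are nonresonant, as holds for almost every state matrix. Here the least asymptotic leakage rate, with the horizon known to the designer, is found for every budget. It is given by an entropy allocation problem in which non-confidential modes act as keys.

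**Index Terms:** State estimation, partial encryption, information leakage, Kalman filtering, matroid intersection.

## I. Introduction

Sensors in cyber-physical systems often report over links that others can read. Encrypting every measurement prevents leakage but can overload a small device. A designer therefore needs to know how little encryption suffices for the variables that are actually confidential.

Added noise [2] and lossy compression [3] limit what is disclosed, at a cost in estimation accuracy. In [3], a time-varying compression is optimized step by step to protect a group of private states. State-secrecy codes [4] keep the user's estimate optimal but rely on memory and acknowledgments. Partial encryption [5]–[7] transforms each message and encrypts a few of its components, with the eavesdropper's total mean-square error (MSE) as the criterion. Related ideas for messages over finite fields appear in [9], [10].

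The closest work is that of Hu, Liu, Shang, and Shu [1], who introduced precise privacy. For a fixed transformation, they proved that the MSE along a direction diverges exactly when the unstable part of that direction is outside the eavesdropper's observable subspace. They also gave a design whose cost is nondecreasing in the depth of the direction within its Jordan chain.

These results certify particular designs and leave the least possible cost open. Moreover, a secret such as a velocity in space is a vector, and no combination of its entries should be exposed. This paper finds the least cost for such secrets over all memoryless linear schemes, for two classes of plants. Its contributions are as follows.

- For integrator chains with position sensors, the least budget for weak secrecy is found in closed form (Theorem 1). For the derivatives of equal chains, it is inversely proportional to depth, up to rounding (Corollary 1).
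- For the same plants and homogeneous secrets, one scheme optimizes the growth exponents of all eigenvalues of the confidential error covariance at once, for any given budget (Theorem 2).
- For nonresonant exponentially unstable plants, the least leakage rate at a known horizon is found for every budget. A zero rate, whenever possible, is attained without knowing the horizon (Theorem 3).

**Notations:** Eigenvalues $\lambda_i(\cdot)$ of a symmetric matrix and singular values $\sigma_i(\cdot)$ are listed in decreasing order and are zero beyond the matrix size. The letter $c$ denotes a positive constant that is independent of time and may change at each occurrence. Logarithms are natural, $a^+=\max\{a,0\}$, and $\alpha(T)=\sum_{i\in T}\alpha_i$. The rows of $X$ indexed by $T$ form $X_T$, and $\operatorname{vol}(X_T)=\det(X_TX_T^{\mathrm H})^{1/2}$, which is $1$ for $T=\emptyset$.

The largest modulus of a minor of $X$, counting the empty minor $1$, is denoted by $\mathfrak m(X)$. It equals $\prod_i\max\{1,\sigma_i(X)\}$ up to constant factors. Hence an additive perturbation of norm $O(k^c)$ changes $\log\mathfrak m(X)$ by $O(\log k)$.

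## II. Problem Formulation

### A. System Description

As in [1], the plant is
$$
x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+v(k), \tag{1}
$$
with $x(k)\in\mathbb R^n$ and $z(k)\in\mathbb R^m$. The sequence $[w(k);v(k)]$ is zero-mean, white, and Gaussian with covariance $\Omega>0$. The initial state is zero-mean Gaussian and independent of it. The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable.

Choose coordinates in which $A=A_{\mathrm u}\oplus A_{\mathrm s}$, where $A_{\mathrm u}\in\mathbb R^{n_{\mathrm u}\times n_{\mathrm u}}$ carries the eigenvalues of modulus at least one. Partition $x=[x_{\mathrm u};x_{\mathrm s}]$ and $C=[C_{\mathrm u},C_{\mathrm s}]$ accordingly. The covariance of $x_{\mathrm s}$ is bounded. By stabilizability, every state $[x_{\mathrm u};0]$ can be reached from zero in $n$ steps.

The confidential vector is $\Phi x(k)\in\mathbb R^d$, where $\Phi=[\Phi_{\mathrm u},\Phi_{\mathrm s}]$. Throughout, $\operatorname{rank}\Phi_{\mathrm u}=d\ge1$. Otherwise, some combination of its entries has bounded error even under full encryption.

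### B. Problems of Interest

A *scheme with budget $r$*, where $0\le r\le m$, is a public deterministic sequence of invertible matrices $[L_{\mathrm c}(k);L_{\mathrm e}(k)]$ in which $L_{\mathrm c}(k)$ has at most $r$ rows. The sensor encrypts $L_{\mathrm c}(k)z(k)$ and sends $L_{\mathrm e}(k)z(k)$ as plaintext. The user recovers $z(k)$ and loses no accuracy. As in [1], the eavesdropper knows the model and can use only the plaintext. If the lossless compression of [1] is applied first, $z$ denotes its output.

A scheme affects privacy only through the subspaces
$$
\mathbb K(k)=\ker L_{\mathrm e}(k),\qquad \dim\mathbb K(k)\le r .
$$
Every such sequence can be realized by orthogonal matrices. The scheme is *fixed* if $\mathbb K(k)$ is constant.

Let $P(k)$ be the error covariance of the eavesdropper's optimal estimate of $x(k)$ from the plaintext up to time $k-1$. Let $\Sigma(k)$ be the covariance of $x(k)$, and let $P_{\mathrm u}$ and $\Sigma_{\mathrm u}$ be the blocks belonging to $x_{\mathrm u}$. For $k\ge n$, define
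$$
\Pi(k)=\Phi P(k)\Phi^{\mathrm T},\qquad \Pi_0(k)=\Phi\Sigma(k)\Phi^{\mathrm T},\qquad
\mathcal I(k)=\frac12\log\frac{\det\Pi_0(k)}{\det\Pi(k)} .
$$
The *leakage* $\mathcal I(k)$ is the mutual information between $\Phi x(k)$ and that plaintext.

**Definition 1:** A scheme achieves *joint privacy* if $\lambda_d(\Pi(k))\to\infty$.

**Definition 2:** A scheme achieves *weak secrecy* if $\mathcal I(k)/\log\det\Pi_0(k)\to0$.

**Remark 1:** Divergence along every fixed direction does not imply joint privacy. For example, take $\Pi(k)=I+k^2uu^{\mathrm T}$ with $u=[1;\log k]$. Definition 2 adapts Wyner's criterion [8]. Its meaning for estimation follows from
$$
e^{-2\mathcal I(k)}\Pi_0(k)\le\Pi(k)\le\Pi_0(k),
$$
which compares the scheme with full encryption in all directions simultaneously.

### C. Two Covariance Bounds

Let $\mathcal P_t$ be the orthogonal projector onto $\mathbb K(t)^\perp$. The following lemmas are forms of standard least-squares arguments [11]. Their constants do not depend on the scheme.

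**Lemma 1:** *Let $k\ge n$, and let $\xi(0),\dots,\xi(k)$ be real matrices with $n_{\mathrm u}$ rows that vanish for $t<n$. Put*
$$
\mathcal E=1+\sum_{t=1}^{k}\|\xi(t)-A_{\mathrm u}\xi(t-1)\|^2+\sum_{t=0}^{k-1}\|\mathcal P_tC_{\mathrm u}\xi(t)\|^2 .
$$
*Then $\Pi(k)\ge c\,\bigl(I+\mathcal E^{-1}\Phi_{\mathrm u}\xi(k)\xi(k)^{\mathrm T}\Phi_{\mathrm u}^{\mathrm T}\bigr)$.*

**Lemma 2:** *For each $\kappa\ge1$, there is $c$ such that*
$$
\sigma_{r+1}\bigl(C_{\mathrm u}A_{\mathrm u}^{t-k}P_{\mathrm u}(k)^{1/2}\bigr)\le c
$$
*whenever $0\le k-\kappa\le t<k$ and $\dim\mathbb K(t)\le r$.*

*Proof:* Both lemmas are proved in Appendix A. ∎

## III. Kinematic Plants

The plant is *kinematic* if its unstable part consists of $g$ integrator chains observed through their positions. That is,
$$
A_{\mathrm u}=e^{N},\qquad N=N_1\oplus\cdots\oplus N_g,\qquad C_{\mathrm u}x_{\mathrm u}=G[x_{1,1};\dots;x_{g,1}], \tag{2}
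$$
where $N_i$ is the upper shift matrix of size $\ell_i$. Detectability gives $\operatorname{rank}G=g$. Any sampling period can be normalized to one by rescaling the coordinates. Put $\ell=\max_i\ell_i$.

The coordinate $x_{i,j}$ has *depth* $j$ and *height* $\ell_i-j+1$. Positions, velocities, and accelerations have depths $1$, $2$, and $3$. Let $D_k$ be diagonal with entry $k^{a-1/2}$ at each coordinate of height $a$. The corresponding row of $e^{tN}$ is $O(t^{a-1})$, so
$$
\Sigma_{\mathrm u}(k)\le cD_k^2. \tag{3}
$$

Let $\mathbb F_j\subseteq\mathbb R^{n_{\mathrm u}}$ be the row space of $\mathfrak O_j=[C_{\mathrm u};C_{\mathrm u}N;\dots;C_{\mathrm u}N^{j-1}]$, with $\mathbb F_0=\{0\}$. Under (2), it consists of the vectors supported on depths at most $j$. For a subspace $\mathbb V\subseteq\mathbb R^{n_{\mathrm u}}$, define
$$
\delta_r(\mathbb V)=\max_{j\ge0}\,\{\dim(\mathbb V\cap\mathbb F_j)-rj\}.
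$$

### A. A limit on every scheme

**Proposition 1:** *Let $A_{\mathrm u}=e^N$ with $N$ nilpotent. The sensors need not have the form (2). Suppose that a scheme has budget $r$ or, more generally, that*
$$
\liminf_{k\to\infty}\frac1k\sum_{t<k}\dim\mathbb K(t)<r+1. \tag{4}
$$
*Then there are $c$ and infinitely many $k$ for which every subspace $\mathbb V$ contains a subspace of dimension $\delta_r(\mathbb V)$ on which $\varphi^{\mathrm T}P_{\mathrm u}(k)\varphi\le c\|\varphi\|^2$.*

*Proof:* See Appendix B. ∎

### B. A logarithmic design

Let $U(s)\in\mathbb R^{g\times r}$ and $f(s)\in\mathbb R^r$ be smooth. The *jet* of a function will mean its derivatives of orders $0,\dots,\ell-1$ at $s=1$. Let $M(U)\in\mathbb R^{n_{\mathrm u}\times r\ell}$ map the jet of $f$ to the vector whose $(i,j)$ entry is $(Uf)_i^{(j-1)}(1)$. This matrix depends linearly on the jet of $U$.

**Lemma 3:** *For a kinematic plant and a given subspace $\mathbb V$, almost every jet of $U$ satisfies*
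$$
\dim\bigl(M(U)^{\mathrm T}\mathbb V\bigr)\ge\dim\mathbb V-\delta_r(\mathbb V).
$$

*Proof:* See Appendix C. ∎

Take a $g\times r$ polynomial matrix $V$ of degree less than $\ell$. Set $\mathbb K(0)=\{0\}$ and
$$
\mathbb K(t)=\operatorname{range}\bigl(G\operatorname{diag}(t^{\ell_1},\dots,t^{\ell_g})V(\log t)\bigr),\qquad t\ge1. \tag{5}
$$
Write $U_k(s)=\operatorname{diag}(s^{\ell_i})V(\log k+\log s)$ and $M_k=M(U_k)$. The entries of $M_k$ are polynomials in $\log k$.

**Proposition 2:** *For a kinematic plant and all large $k$, the scheme (5) satisfies*
$$
\Pi(k)\ge(\log k)^{-c}\,\Phi_{\mathrm u}D_kM_kM_k^{\mathrm T}D_k\Phi_{\mathrm u}^{\mathrm T}. \tag{6}
$$
*Let $\Psi$ be a constant matrix with row space $\mathbb V$. If $\operatorname{rank}(\Psi M_1)\ge\rho\ge1$, then*
$$
\sigma_\rho(\Psi M_k)\ge(\log k)^{-c} \tag{7}
$$
*for all large $k$. For almost every $V$, one has $\operatorname{rank}(\Psi M_1)\ge\dim\mathbb V-\delta_r(\mathbb V)$.*

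*Proof:* See Appendix D. ∎

### C. The optimal trade-off

Let $\mathbb W$ be the row space of $\Phi_{\mathrm u}$. The *leading part* of a nonzero vector retains only its entries of the greatest height at which it is nonzero. Let $\overline{\mathbb W}$ be the span of the leading parts of the vectors in $\mathbb W$. Gaussian elimination gives a basis of $\mathbb W$ whose leading parts form a basis of $\overline{\mathbb W}$. We call $\Phi$ *homogeneous* if $\overline{\mathbb W}=\mathbb W$. Every list of chain coordinates is homogeneous.

**Theorem 1:** *For a kinematic plant, the least budget that achieves weak secrecy is*
$$
r^*=\max_{1\le j\le\ell}\left\lceil\frac{\dim(\overline{\mathbb W}\cap\mathbb F_j)}{j}\right\rceil. \tag{8}
$$
*With this budget and almost every $V$, the scheme (5) achieves joint privacy and $\mathcal I(k)=O(\log\log k)$. Every scheme with a smaller budget has $\limsup_k\mathcal I(k)/\log k\ge1/2$.*

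*Proof:* Invertible row operations on $\Phi$ preserve $\mathcal I(k)$ and change the eigenvalues of $\Pi(k)$ by bounded factors. We may therefore assume that the leading parts of the rows of $\Phi_{\mathrm u}$ form a matrix $\bar\Phi$ of rank $d$. Let their heights be $b_1,\dots,b_d$, and put $\Gamma_k=\operatorname{diag}(k^{b_i-1/2})$. Using (3),
$$
\Gamma_k^{-1}\Phi_{\mathrm u}D_k=\bar\Phi+O(1/k),\qquad \Pi_0(k)\le c\Gamma_k^2. \tag{9}
$$
Note that $r\ge r^*$ is equivalent to $\delta_r(\overline{\mathbb W})=0$.

*Sufficiency.* Suppose $\delta_r(\overline{\mathbb W})=0$. Apply (7) with $\Psi=\bar\Phi$ and $\rho=d$. Since $\|M_k\|\le(\log k)^c$, the $O(1/k)$ term in (9) is negligible, and (6) gives
$$
\Pi(k)\ge(\log k)^{-c}\Gamma_k^2 .
$$
This proves joint privacy and the leakage bound.

The argument applies to $r=g$, because $\dim\mathbb F_j\le gj$. As $\Pi_0\ge\Pi$, it also yields
$$
\log\det\Pi_0(k)=\sum_{i=1}^d(2b_i-1)\log k+O(\log\log k). \tag{10}
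$$
Weak secrecy is thus equivalent to $\mathcal I(k)=o(\log k)$.

*Necessity.* Suppose $\delta_r(\overline{\mathbb W})>0$, and let $k$ be one of the times in Proposition 1. Since $D_k^{-1}\overline{\mathbb W}=\overline{\mathbb W}$, there is a unit vector $y$ for which $\varphi=D_k^{-1}\bar\Phi^{\mathrm T}y$ satisfies
$$
\varphi^{\mathrm T}P_{\mathrm u}(k)\varphi\le c\|\varphi\|^2\le c/k .
$$
By (3) and (9), the variable $y^{\mathrm T}\Gamma_k^{-1}\Phi x(k)-\varphi^{\mathrm T}x_{\mathrm u}(k)$ has variance $O(1/k)$. Hence $\Gamma_k^{-1}\Pi(k)\Gamma_k^{-1}$ has an eigenvalue that is $O(1/k)$, and its other eigenvalues are bounded. By (10), $\mathcal I(k)\ge\frac12\log k-O(\log\log k)$ at these times. ∎

For homogeneous secrets, smaller budgets can also be described completely. Let $\mathbb W_a$ consist of the vectors in $\mathbb W$ supported on heights at least $a$. For $a\ge1$ and $1\le i\le d$, define
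$$
\rho_a=\dim\mathbb W_a-\delta_r(\mathbb W_a),\qquad
\gamma_i=\max\bigl(\{0\}\cup\{2a-1:\rho_a\ge i\}\bigr).
$$

**Theorem 2:** *Let the plant be kinematic, let $\Phi$ be homogeneous, and fix a budget $r$.*

1. *For almost every $V$, the scheme (5) has $\lambda_i(\Pi(k))\ge k^{\gamma_i}(\log k)^{-c}$ for all $i$ and all large $k$.*
2. *Every scheme has infinitely many times $k$ at which $\lambda_i(\Pi(k))\le ck^{\gamma_i}$ for all $i$.*

*Consequently, joint privacy is achievable if and only if $r\ge r^*$, and*
$$
\min_{\text{schemes}}\ \limsup_{k\to\infty}\frac{\mathcal I(k)}{\log k}
=\frac12\delta_r(\mathbb W_1)+\sum_{a=2}^{\ell}\delta_r(\mathbb W_a). \tag{11}
$$

*Proof:* In the preceding notation, we may take $\Phi_{\mathrm u}=\bar\Phi$. Then $\Phi_{\mathrm u}D_k=\Gamma_k\bar\Phi$, and the rows with $b_i\ge a$ span $\mathbb W_a$.

Apply (7) to those rows. Deleting rows cannot increase singular values, so (6) gives $\lambda_{\rho_a}(\Pi(k))\ge k^{2a-1}(\log k)^{-c}$ whenever $\rho_a\ge1$. Lemma 1 also gives $\Pi(k)\ge cI$. This proves the first statement.

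Now take a time from Proposition 1, and let $1\le a\le\ell+1$. The vectors $y$ supported on $\{i:b_i\ge a\}$ contain a subspace of dimension $\delta_r(\mathbb W_a)$ on which $y^{\mathrm T}\Pi(k)y\le c\|y\|^2$. For $y$ supported on the other indices, (9) gives $y^{\mathrm T}\Pi(k)y\le ck^{2a-3}\|y\|^2$. The orthogonal sum of these two spaces has codimension $\rho_a$. The min–max principle therefore yields
$$
\lambda_{\rho_a+1}(\Pi(k))\le c\max\{1,k^{2a-3}\},
$$
which is the second statement.

The numbers $\rho_a=\min_j\{rj+\dim((\mathbb W_a+\mathbb F_j)/\mathbb F_j)\}$ are nonincreasing in $a$. Thus
$$
\sum_i\gamma_i=\rho_1+2\sum_{a\ge2}\rho_a,\qquad
\sum_i(2b_i-1)=\dim\mathbb W_1+2\sum_{a\ge2}\dim\mathbb W_a .
$$
Together with (10), these identities prove (11). Finally, $\gamma_d>0$ holds exactly when $\delta_r(\mathbb W)=0$. ∎

**Corollary 1:** *Consider a kinematic plant with $g$ chains of equal length, and let the secret be $(x_{1,j},\dots,x_{g,j})$. The least budget for joint privacy, and also for weak secrecy, is $\lceil g/j\rceil$. A fixed scheme needs budget $g$.*

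*Proof:* See Appendix E. ∎

**Remark 2:** In [1, Remark 6], concealing a derivative is tied to concealing the position from which it is computed. This is necessary for fixed schemes. Under (5), the exposed combinations of positions change with time, and differentiating them introduces unknown lower derivatives. Each encrypted scalar can then hide $j$ dimensions at depth $j$. The geometry resembles the range ambiguity along a moving line of sight in bearings-only tracking [12].

**Remark 3:** The converses use only (4). Hence no intermittent schedule, chosen in advance, can bring the average cost of weak secrecy below $r^*$.

## IV. Nonresonant Plants

Let $\mu_1,\dots,\mu_p$, with $p\ge1$, be the eigenvalues of $A$ outside the unit circle, counted with multiplicity. The plant is *nonresonant* if the products
$$
\mu_T=\prod_{i\in T}\mu_i
$$
are different for distinct sets $T$ of the same size. In particular, these eigenvalues are simple. They may be complex, and the other eigenvalues are unrestricted. Resonance forces a nonzero polynomial in the entries of $A$ to vanish, so it occurs on a set of measure zero.

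Put $h_i=\log|\mu_i|$ and $\Lambda=\operatorname{diag}(\mu_i)$. Let the columns of $\Theta$ be corresponding eigenvectors of $A_{\mathrm u}$, chosen real for real modes and conjugate for conjugate modes. Write $C_+=C_{\mathrm u}\Theta$ and $\Phi_+=\Phi_{\mathrm u}\Theta$.

A set of modes is *$C$-independent* if the corresponding columns of $C_+$ are linearly independent. Define *$\Phi$-independent* sets in the same way. The entropy rate of the secret will be shown to be
$$
H=\max\{h(J):J\text{ is }\Phi\text{-independent}\}.
$$

### A. Entropy allocations

**Definition 3:** An *allocation with budget $r$* consists of

- a splitting $h_i=\alpha_i+\beta_i$ with $\alpha_i,\beta_i\ge0$, identical for conjugate modes;
- a set $T$ with $|T|\le r$ that maximizes $\alpha(T)$ among the $C$-independent sets of all sizes.

Set $\beta_0=0$ and define
$$
H_r=\max\ \sum_{i\in J}\min\{h_i,\ \alpha_i+\beta_{\pi(i)}\}. \tag{12}
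$$
The maximum runs over allocations with budget $r$, over $\Phi$-independent sets $J$, and over maps $\pi:J\to T\cup\{0\}$ that use each element of $T$ at most once. For given $T$, $J$, and $\pi$, it is a linear program.

The part $\alpha_i$ is the entropy of mode $i$ that the encrypted channels cover directly. Each mode $j\in T$ has a surplus $\beta_j$, which can mask one confidential mode.

Two published results will be needed. A function $f$ on the subsets of $\{1,\dots,p\}$, with values in $\mathbb R\cup\{-\infty\}$, is *M$^\natural$-concave* if, for all $T,T'$ and $i\in T\setminus T'$,
$$
f(T)+f(T')\le\max\Bigl\{f(T-i)+f(T'+i),\ \max_{j\in T'\setminus T}\bigl[f(T-i+j)+f(T'+i-j)\bigr]\Bigr\}. \tag{13}
$$
Here $+$ and $-$ denote insertion and deletion. A standard example is the function that is $0$ on the independent sets of a matroid and $-\infty$ elsewhere.

**Lemma 4** (Murota [14, Theorem 8.17]): *Let $f_1,f_2$ be M$^\natural$-concave, and let $T$ maximize $f_1+f_2$ with a finite value. Then there is $\alpha\in\mathbb R^p$ such that $T$ maximizes both $f_1(\cdot)+\alpha(\cdot)$ and $f_2(\cdot)-\alpha(\cdot)$.*

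**Lemma 5** (Carbery and Wright [15], with equivalence of norms): *Let $\theta$ be uniform on a fixed cube. If $f\ne0$ is a complex polynomial of degree at most $p$ whose largest coefficient has modulus $\|f\|$, then*
$$
\Pr\bigl(|f(\theta)|\le\varepsilon\|f\|\bigr)\le c\,\varepsilon^{1/p},
$$
*where $c$ depends only on $p$ and the cube.*

### B. The optimal trade-off

**Theorem 3:** *For a nonresonant plant and every budget $r$,*
$$
\lim_{k\to\infty}\frac1k\inf_{\text{schemes}}\mathcal I(k)=H-H_r, \tag{14}
$$
*where the scheme may depend on the horizon $k$. If $H_r=H$, a single scheme has $\mathcal I(k)=O(\log k)$. Hence, when $H>0$, weak secrecy is achievable if and only if $H_r=H$.*

*Proof:* Let $\Theta^\dagger$ contain the left eigenvectors, normalized by $\Theta^\dagger\Theta=I$. For any scheme and horizon $k$, put
$$
X=\Lambda^{-k}\Theta^\dagger P_{\mathrm u}(k)^{1/2}.
$$
Mode $i$ has variance $O(e^{2kh_i})$, and the remaining state has polynomially bounded covariance. Since $P\le\Sigma$,
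$$
\|X\|\le c,\qquad P_{\mathrm u}(k)^{1/2}=\Theta\Lambda^kX+O(k^c). \tag{15}
$$
Also $\Pi\le2\Phi_{\mathrm u}P_{\mathrm u}\Phi_{\mathrm u}^{\mathrm T}+cI$. The Cauchy–Binet formula therefore gives
$$
\det\Pi(k)^{1/2}\le k^c\,\mathfrak m(\Phi_+\Lambda^kX)\le k^c\max_{J\ \Phi\text{-independent}}e^{kh(J)}\operatorname{vol}(X_J). \tag{16}
$$

Under full encryption, (16) gives $\det\Pi_0(k)^{1/2}\le k^ce^{kH}$. Lemma 1, with $\xi(t)=A_{\mathrm u}^t$ for $t\ge n$, gives $\det\Pi_0(k)^{1/2}\ge c\,\mathfrak m(\Phi_+\Lambda^k)\ge ce^{kH}$. Thus
$$
\tfrac12\log\det\Pi_0(k)=kH+O(\log k). \tag{17}
$$
It remains to show that the best exponent of $\det\Pi(k)^{1/2}$ is $H_r$.

*Converse.* Take any sequence of horizons tending to infinity, each with its own scheme. Pass to a subsequence along which $k^{-1}\log|\Delta|$ converges in $[-\infty,0]$ for every minor $\Delta$ of $X$. Define
$$
\nu(T)=\lim\frac1k\log\operatorname{vol}(X_T).
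$$
By (16), it suffices to prove $h(J)+\nu(J)\le H_r$ for every $\Phi$-independent $J$.

*Step 1: The budget bounds the size of a maximizer.* Put $Z(t)=C_+\Lambda^tX$. Lemma 2 and (15) give
$$
\sigma_{r+1}(Z(t))\le k^c,\qquad k-2^p\le t<k. \tag{18}
$$
The minor of $Z(t)$ with row set $R$ and column set $Q$ equals
$$
\sum_{|T|=|R|}\mu_T^{\,t}\,\det (C_+)_{R,T}\,\det X_{T,Q}. \tag{19}
$$
The numbers $\mu_T$ in this sum are distinct and nonzero. By inverting a fixed Vandermonde matrix, each summand at time $k$ is bounded by a constant times the largest modulus of (19) in the window.

By (18), every minor in the window is at most $k^c$ times the largest minor of order at most $r$. Expanding the latter by (19), we find that the maximum of $h+\nu$ over all $C$-independent sets is attained by some $T$ with $|T|\le r$. This maximum is finite and nonnegative, since the empty set has value zero.

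*Step 2: The entropies split.* We first verify that $\nu$ is M$^\natural$-concave, using the construction of valuated matroids in [13]. Let $\omega(S)$ be the limiting exponent of the maximal minor of $[X;I]$ with row set $S$. Then
$$
\nu(T')=\max\{\omega(S):S\cap\{1,\dots,p\}=T'\}.
$$
For $i\in S\setminus S'$, the Grassmann–Plücker identity implies
$$
\omega(S)+\omega(S')\le\max_{j\in S'\setminus S}\bigl[\omega(S-i+j)+\omega(S'+i-j)\bigr].
$$
Apply this to sets attaining two given values of $\nu$. If $j$ indexes a row of $I$, we obtain the first alternative in (13). Otherwise, we obtain the second.

Apply Lemma 4 with $f_2=h+\nu$ and with $f_1$ equal to $0$ on the $C$-independent sets and $-\infty$ elsewhere. The vectors $\alpha$ satisfying its conclusion are exactly the minimizers of
$$
\max_{T'}\{f_1(T')+\alpha(T')\}+\max_{T'}\{f_2(T')-\alpha(T')\},
$$
because this expression is always at least $f_1(T)+f_2(T)$. The expression is convex in $\alpha$ and unchanged when all modes are exchanged with their conjugates. By averaging, we may take $\alpha$ equal on conjugate modes.

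Put $\beta=h-\alpha$. Then $T$ maximizes $\alpha$ over the $C$-independent sets and maximizes $\beta+\nu$ over all sets. For $j\in T$, comparison with $T-j$ gives
$$
\alpha_j\ge0,\qquad \beta_j\ge\nu(T-j)-\nu(T)\ge0, \tag{20}
$$
where the last inequality uses $\|X\|\le c$.

*Step 3: The splitting bounds the hidden entropy.* Let $Y=\operatorname{diag}(e^{k\beta_i})X$. By Step 2, $\operatorname{vol}(Y_{T'})\le e^{o(k)}\operatorname{vol}(Y_T)$ for all $T'$. For $i\notin T$, write $Y_i=\sum_{j\in T}\zeta_{ij}Y_j+\eta_i$, with $\eta_i$ orthogonal to the rows of $Y_T$. Then
$$
\|\eta_i\|=\frac{\operatorname{vol}(Y_{T+i})}{\operatorname{vol}(Y_T)}\le e^{o(k)},\qquad
|\zeta_{ij}|\le\frac{\operatorname{vol}(Y_{T-j+i})}{\operatorname{vol}(Y_T)}\le e^{o(k)}.
$$
It follows that $\sigma_q(Y)\le e^{o(k)}(1+\sigma_q(Y_T))$ for every $q$.

List $J$ and $T$ in decreasing order of $\beta$. Let $\pi$ send the $q$th element $i$ of $J$ to the $q$th element of $T$, or to $0$ if $q>|T|$. Since $X$ is bounded,
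$$
\sigma_q(Y_J)\le ce^{k\beta_i},\qquad 1+\sigma_q(Y_T)\le ce^{k\beta_{\pi(i)}}.
$$
Hence $\sigma_q(Y_J)\le\exp\bigl(k\min\{\beta_i,\beta_{\pi(i)}\}+o(k)\bigr)$. Multiplying over $q$, taking exponents, and adding $\alpha(J)$ gives
$$
h(J)+\nu(J)\le\sum_{i\in J}\min\{h_i,\alpha_i+\beta_{\pi(i)}\}. \tag{21}
$$

Finally, replace each $\alpha_i$ by its nearest point in $[0,h_i]$, and reset $\beta=h-\alpha$. By (20), nothing changes on $T$, and the right side of (21) does not decrease. Lowering weights outside $T$ preserves its optimality. So does raising negative weights to zero, because subsets of independent sets are independent. We now have an allocation, so (21) is at most $H_r$.

*Achievability.* Fix $\alpha,\beta,T,J,\pi$ attaining (12). We construct a new matrix $X$ with $p$ rows. It has one column for each $j\in T$ and $d$ further columns, to which we assign $\beta_j=0$. Using these further columns in place of $0$ makes $\pi$ injective. Set
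$$
X_{ij}=\theta_{ij}\,e^{-k(\beta_i-\beta_j)^+}. \tag{22}
$$
The rows of $\theta$ are real for real modes and conjugate for conjugate modes. Its free real and imaginary parts are independent and uniform on $[-1,1]$. Then $\Theta\Lambda^tX$ and $Z(t)=C_+\Lambda^tX$ are real.

For $t\le k$, we have $|(\Lambda^tX)_{ij}|\le2e^{t(\alpha_i+\beta_j)}$. Only $C$-independent sets contribute to (19), and their $\alpha$-weight is at most $\alpha(T)$. Any set of columns has $\beta$-weight at most $\beta(T)$. Therefore
$$
\mathfrak m(Z(t))\le ce^{th(T)}. \tag{23}
$$

Since $T$ is $C$-independent, some minor of $Z(t)$ of order $|T|$ contains the monomial $\prod_{j\in T}\theta_{jj}$ with a coefficient of modulus $ce^{th(T)}$. Likewise, some minor of $\Phi_+\Lambda^kX$ contains $\prod_{i\in J}\theta_{i\pi(i)}$ with a coefficient of modulus
$$
c\exp\Bigl(k\sum_{i\in J}\bigl[h_i-(\beta_i-\beta_{\pi(i)})^+\bigr]\Bigr)=ce^{kH_r}.
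$$
The entries of $\theta$ arise from its real parameters by a fixed invertible complex-linear substitution. Coefficient norms in the two sets of variables are therefore comparable.

Apply Lemma 5 with $\varepsilon=k^{-2p}$ to the first minor for each $t<k$, and to the second minor. The total exceptional probability is $O(1/k)$. For large $k$, some $\theta$ thus satisfies
$$
\prod_{q\le|T|}\sigma_q(Z(t))\ge k^{-c}e^{th(T)}\quad(t<k),\qquad
\mathfrak m(\Phi_+\Lambda^kX)\ge k^{-c}e^{kH_r}. \tag{24}
$$
Dividing (23) by the first bound gives $\sigma_{|T|+1}(Z(t))\le k^c$.

Let $\mathbb K(t)$ be spanned by the first $|T|$ left singular vectors of $Z(t)$. In Lemma 1, take $\xi(t)=\Theta\Lambda^tX$ for $t\ge n$. This sequence has a single bounded jump, so $\mathcal E\le k^c$. By (24),
$$
\det\Pi(k)^{1/2}\ge k^{-c}e^{kH_r}. \tag{25}
$$
Together with (17) and the converse, this proves (14).

If $H_r=H$, then $\beta_i\le\beta_{\pi(i)}$ for every $i\in J$. Replace (22) by $X_{ij}=\theta_{ij}$ when $\beta_i\le\beta_j$, and by $X_{ij}=0$ otherwise. This matrix does not depend on $k$, still satisfies (23), and retains both monomials. Apply Lemma 5 to both minors at each time $t$, with $\varepsilon=t^{-2p}$. By the Borel–Cantelli lemma, almost every $\theta$ meets both lower bounds at all sufficiently large times. The finitely many other times add a constant to $\mathcal E$. One scheme therefore satisfies (25) for all large $k$, and (17) gives $\mathcal I(k)=O(\log k)$. ∎

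**Corollary 2:** *Suppose that the plant is nonresonant, that $\mu_1,\dots,\mu_p$ are real, and that $H>0$. If budget $r$ achieves weak secrecy, then so does a fixed scheme with budget at most $2r$.*

*Proof:* See Appendix F. ∎

**Remark 4:** For real nonresonant modes, time variation saves at most a factor of two. For integrator chains, Corollary 1 shows that the saving can be arbitrarily large.

## V. Examples

### A. Target tracking system

Consider a target in three dimensions, with position, velocity, and acceleration on each axis. Let $z_1,z_2,z_3$ be noisy positions. Corollary 1 gives the following least budgets.

| Confidential vector | Fixed scheme | Time-varying scheme |
|---|---|---|
| Position | 3 | 3 |
| Velocity | 3 | 2 |
| Acceleration | 3 | 1 |

For the last row, encrypt $z_1(k)$ and publish
$$
z_2(k)-z_1(k)\log k,\qquad z_3(k)-z_1(k)\log^2k .
$$
This is (5) with $V(\tau)=[1;\tau;\tau^2]$. The acceleration rows of $M_1$ are $[U_1''(1),2U_1'(1),U_1(1)]$. They are independent because the Wronskian of $s^3$, $s^3\log s$, and $s^3\log^2s$ equals $2$ at $s=1$. By Proposition 2, $\Pi(k)\ge k(\log k)^{-c}I$. Even full encryption gives only $O(k)$.

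The tracking example of [1] also measures accelerations, so it is not of the form (2). Its least budget for joint privacy of the velocity vector is nevertheless exactly two:

- The states with zero acceleration form an invariant subspace on which (2) holds with three chains of length two. The proof of Proposition 2, applied to trajectories in this subspace, shows that two scalars suffice.
- The three velocities lie in $\mathbb F_2$, so Proposition 1 rules out one scalar.

A fixed scheme needs three. By [1, Theorem 3], its unobservable subspace must project onto all velocities. Being $N$-invariant, this subspace then projects onto all positions.

### B. A three-mode system

Let $A=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$ with distinct $\mu_i>1$, and let $B=I$. The sensors measure $x_1+x_2$ and $x_3$, and the secret is $(x_2,x_3)$. A fixed scheme with budget one leaves $x_2$ or $x_3$ observable.

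In (12), the choice $T=\{1\}$ forces $\alpha_2\le\alpha_1$ and $\alpha_3=0$. With $\pi(3)=1$, the best value for given $\alpha_1$ is $\min\{h_2,\alpha_1\}+\min\{h_3,h_1-\alpha_1\}$. The best of the remaining choices gives $\max\{h_2,h_3\}$. Thus
$$
H_1=\max\bigl\{h_2,\ h_3,\ \min\{h_1,h_2+h_3\}\bigr\}.
$$
One encrypted scalar achieves weak secrecy if and only if
$$
\mu_1\ge\mu_2\mu_3 .
$$
When this holds, Lemma 1 shows that it suffices to publish $z_2(k)-(\mu_3/\mu_1)^kz_1(k)$. The non-confidential mode must generate at least as much entropy as the secret, which parallels Shannon's condition on a key [16]. For $(\mu_1,\mu_2,\mu_3)=(5,2,3)$, the condition fails and the least leakage rate is $\log(6/5)$.

### C. A resonant system

Nonresonance cannot be dropped from Theorem 3. Let $A=\operatorname{diag}(2,3,4,6)$ and $B=I$. The sensors measure $x_1+x_2$ and $x_3+x_4$, and the secret is $(x_1,x_4)$. Checking the four singleton sets $T$ in (12) gives $H_1<H$.

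However, the plaintext $z_2(k)-2^kz_1(k)$ is unaffected by the trajectories $(2^k,0,4^k,0)$ and $(0,3^k,0,6^k)$. Lemma 1 then gives bounded leakage with budget one. The cause is the relation $2\cdot6=3\cdot4$. Multiplicative relations among eigenvalues also create exceptions in intermittent Kalman filtering [17].

## VI. Conclusion

This paper determined the least memoryless linear encryption budget for weak secrecy of a confidential vector in two settings. For integrator chains with position sensors, the budget is governed by dimension per unit depth. For nonresonant unstable plants, it is governed by an allocation of modal entropy. The constructions assume an exact model and exact arithmetic. General formulas for resonant spectra, for chains with additional sensors, and for secrets carried by undamped oscillations remain open.

## Appendix

### A. The proofs of Lemmas 1 and 2

For Lemma 1, fix a unit vector $u$ and put $e(t)=(\xi(t)-A_{\mathrm u}\xi(t-1))u$. For each $n\le t\le k$, choose inputs of norm $O(\|e(t)\|)$ at times $t-n,\dots,t-1$ that steer the zero state to $[e(t);0]$.

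Let $\bar w$ be the sum of these inputs, and let $\bar x$ be its response from zero. Then $\bar x(k)=[\xi(k)u;0]$, and
$$
\|\bar x(t)-[\xi(t)u;0]\|\le c\sum_{t<s\le\min\{t+n,k\}}\|e(s)\|.
$$
With $\bar v(t)=-\mathcal P_tC\bar x(t)$, it follows that $\sum_{t<k}(\|\bar w(t)\|^2+\|\bar v(t)\|^2)\le c\mathcal E$.

Adding $(\bar w,\bar v)$ to the noise leaves the plaintext unchanged. It therefore shifts the error in estimating $y^{\mathrm T}\Phi x(k)$ by $y^{\mathrm T}\Phi_{\mathrm u}\xi(k)u$. This error is a linear form in the initial state and the noise. Since $\Omega>0$, the squared norm of its noise coefficients is at most $c\,y^{\mathrm T}\Pi(k)y$. The Cauchy–Schwarz inequality gives
$$
\bigl(y^{\mathrm T}\Phi_{\mathrm u}\xi(k)u\bigr)^2\le c\,\mathcal E\,y^{\mathrm T}\Pi(k)y .
$$
Maximizing over $u$ yields $\Pi(k)\ge c\mathcal E^{-1}\Phi_{\mathrm u}\xi(k)\xi(k)^{\mathrm T}\Phi_{\mathrm u}^{\mathrm T}$. The special choice $\xi(k)=I$, with all earlier terms zero, yields $\Pi(k)\ge cI$. Averaging these two bounds proves Lemma 1.

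For Lemma 2, run the unstable dynamics backward to write
$$
z(t)=C_{\mathrm u}A_{\mathrm u}^{t-k}x_{\mathrm u}(k)+\eta,\qquad \mathrm E\|\eta\|^2\le c .
$$
The eavesdropper knows $\mathcal P_tz(t)$ and can use it to estimate $\mathcal P_tC_{\mathrm u}A_{\mathrm u}^{t-k}x_{\mathrm u}(k)$. Hence $\|\mathcal P_tC_{\mathrm u}A_{\mathrm u}^{t-k}P_{\mathrm u}(k)^{1/2}\|\le c$. Since $I-\mathcal P_t$ has rank at most $r$, the claim follows. ∎

### B. The proof of Proposition 1

Put $n_0=n_{\mathrm u}^2$. By (4), the times with $\dim\mathbb K(t)\le r$ have positive upper density. Thus, for some $\kappa$, infinitely many windows $[k-\kappa,k)$ contain $n_0+1$ of them. For such a window, define
$$
Z(s)=C_{\mathrm u}e^{sN}P_{\mathrm u}(k)^{1/2}.
$$
Its minors are polynomials of degree at most $n_0$. By Lemma 2, $\sigma_{r+1}(Z(s))\le c$ at $n_0+1$ integers in $[-\kappa,-1]$.

Let $\Delta_q$ be the largest modulus of a coefficient of a minor of order $q$. Set $\Delta_0=1$, and set $\Delta_q=0$ if there is no such minor. At the integers just found, each minor of order $r+1$ is at most $\sigma_1\cdots\sigma_{r+1}\le c\Delta_r$ in modulus. Interpolation gives $\Delta_{r+1}\le c\Delta_r$. If $q$ maximizes $\Delta_q$ over $0\le q\le r$, then
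$$
\Delta_q\ge1,\qquad \Delta_{q+1}\le c\Delta_q .
$$

Permute rows and columns so that the leading $q\times q$ block $Z_{11}$ attains $\Delta_q$. This block is empty if $q=0$. Its determinant has at most $n_0$ roots. Hence one of the disjoint discs $|s-s_0|<1/2$, with $s_0\in\{0,\dots,n_0\}$, contains no root.

On $|s-s_0|\le1/4$, each root $\zeta$ satisfies $|s-\zeta|\ge c(1+|\zeta|)$. Factoring the determinant gives $|\det Z_{11}(s)|\ge c\Delta_q$ on this smaller disc. There, write
$$
Z=\begin{bmatrix}I\\ Z_{21}Z_{11}^{-1}\end{bmatrix}[Z_{11},Z_{12}]
+\begin{bmatrix}0&0\\0&Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}\end{bmatrix}.
$$
Each entry of the Schur complement is a minor of order $q+1$ divided by $\det Z_{11}$. The second term is therefore bounded and holomorphic. By Cauchy's estimates, its derivatives at $s_0$ of order less than $n_{\mathrm u}$ are bounded.

By Leibniz's rule, the derivatives of the first term of orders $0,\dots,j-1$ have all their rows in the span of the $qj$ rows of the corresponding derivatives of $[Z_{11},Z_{12}]$. Since $Z^{(i)}(s_0)=C_{\mathrm u}N^iA_{\mathrm u}^{s_0}P_{\mathrm u}(k)^{1/2}$, we obtain
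$$
\sigma_{rj+1}\bigl(\mathfrak O_jA_{\mathrm u}^{s_0}P_{\mathrm u}(k)^{1/2}\bigr)\le c,\qquad 1\le j\le n_{\mathrm u}.
$$

Prediction without further plaintext gives $P_{\mathrm u}(k+s_0)\le A_{\mathrm u}^{s_0}P_{\mathrm u}(k)(A_{\mathrm u}^{s_0})^{\mathrm T}+cI$. Each $\mathbb F_j$ therefore has a subspace of codimension at most $rj$ on which $\varphi^{\mathrm T}P_{\mathrm u}(k+s_0)\varphi\le c\|\varphi\|^2$. Intersect it with $\mathbb V$, for an index $j$ attaining $\delta_r(\mathbb V)$. ∎

### C. The proof of Lemma 3

Choose a basis of $\mathbb V$ adapted to the increasing subspaces $\mathbb V\cap\mathbb F_j$, and delete its first $\delta_r(\mathbb V)$ vectors. The remaining vectors span a space $\mathbb V'$ with $\dim(\mathbb V'\cap\mathbb F_j)\le rj$ for every $j$. It suffices to show that $M(U)^{\mathrm T}$ is injective on $\mathbb V'$ for almost every jet.

Take $\varphi\in\mathbb F_j\setminus\mathbb F_{j-1}$. Let $\varphi_i\in\mathbb R^g$ collect its entries of depth $i$, with zeros for shorter chains. The equation $M(U)^{\mathrm T}\varphi=0$ reads
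$$
\sum_{i=q}^{j-1}\binom iq\varphi_{i+1}^{\mathrm T}U^{(i-q)}(1)=0,\qquad q=0,\dots,j-1 .
$$
The highest derivative in equation $q$ appears through $\varphi_j^{\mathrm T}U^{(j-1-q)}(1)$, and $\varphi_j\ne0$. This triangular system imposes exactly $rj$ independent linear conditions on the jet.

The unit vectors of $(\mathbb V'\cap\mathbb F_j)\setminus\mathbb F_{j-1}$, if there are any, form a manifold of dimension at most $rj-1$. The solutions $(\varphi,\text{jet})$ thus form a manifold of smaller dimension than the space of jets. Its projection onto that space has measure zero. Taking the union over $j$ proves the lemma. ∎

### D. The proof of Proposition 2

Fix a smooth $r\times r\ell$ matrix function $F$ that vanishes for $s\le1/2$ and whose stacked jet is the identity. For $k\ge2n$, define
$$
\psi(t)=\operatorname{diag}(k^{\ell_i-1/2})\,U_k(t/k)F(t/k),
$$
with $\psi(t)=0$ for $t\le k/2$. Let row $(i,j)$ of $\xi(t)$ be the $(j-1)$th derivative of row $i$ of $\psi$. Then $\xi(k)=D_kM_k$, and the columns of $C_{\mathrm u}\xi(t)=G\psi(t)$ lie in $\mathbb K(t)$.

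On $[0,k]$, the $\ell_i$th derivative of row $i$ of $\psi$ is $O(k^{-1/2}\log^\ell k)$. By Taylor's theorem, $\xi(t)-e^N\xi(t-1)$ obeys the same bound. Hence $\mathcal E=O(\log^{2\ell}k)$, and Lemma 1 gives (6).

If $\operatorname{rank}(\Psi M_1)\ge\rho$, some minor of $\Psi M_k$ of order $\rho$ is a nonzero polynomial in $\log k$. It is eventually bounded away from zero. Since $\|\Psi M_k\|\le(\log k)^c$, (7) follows.

Finally, the jet of $U_1(s)=\operatorname{diag}(s^{\ell_i})V(\log s)$ is an invertible triangular linear function of the coefficients of $V$. Lemma 3 gives the last assertion. ∎

### E. The proof of Corollary 1

The secret is homogeneous. The dimension of $\mathbb W\cap\mathbb F_i$ is $0$ for $i<j$ and $g$ for $i\ge j$. Theorems 1 and 2 give the budget $\lceil g/j\rceil$.

A fixed scheme with budget less than $g$ has $L_{\mathrm e}G\ne0$. Some row of $L_{\mathrm e}C_{\mathrm u}N^{j-1}$ is then a nonzero element of $\mathbb W$. Since $N$ is a polynomial in $A_{\mathrm u}$, this row lies in the eavesdropper's observable subspace. By [1, Theorem 3], joint privacy fails.

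Weak secrecy fails as well. Indeed, it would imply joint privacy by Remark 1 and the bound $\Pi_0(k)\ge k(\log k)^{-c}I$ from the proof of Theorem 1. ∎

### F. The proof of Corollary 2

By Theorem 3, $H_r=H$. Take a maximizer of (12). Then $h(J)=H$ and $\beta_i\le\beta_{\pi(i)}$ on $J$, so at most $r$ elements of $J$ have $\beta_i>0$.

Every other $i\in J$ has $\alpha_i=h_i>0$. Its column of $C_+$ lies in the span of the columns indexed by $T$, since otherwise $T+i$ would have greater $\alpha$-weight. The columns indexed by $J$ therefore span a real subspace of dimension at most $2r$.

Take this subspace as a constant $\mathbb K$. Apply Lemma 1 to the free trajectories of the eigenvectors in $J$, started at time $n$. The quantity $\mathcal E$ is bounded, so $\det\Pi(k)^{1/2}\ge ce^{kH}$. Weak secrecy follows from (17). ∎
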